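# FedTether: The Order-Optimal Trade-off Between Local Interval, Local Consistency and Communication Rounds for Lipschitz Nonconvex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning uses long local intervals to save communication, and prox-based methods such as FedSpeed try to keep the local models consistent while doing so. We determine how these two aims trade off when the local losses are only $G$-Lipschitz, with no convexity, smoothness or data similarity. The target is $(\delta,\varepsilon)$-Goldstein stationarity, relaxed so that the gradients averaged over clients may be taken up to distance $\rho$ from a common point. We consider $m\ge2$ fully participating clients, $K$ first-order queries per client per round, and unrestricted dimension. If $\varepsilon/G$ is below an absolute constant and the initial gap satisfies $G\delta\le\Delta\le G^2\delta/\varepsilon$, the minimax number of rounds is

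$$
\Theta\!\left(\frac{\Delta G^2}{\delta\varepsilon^3\min\{K,K_\rho\}}\right),\qquad K_\rho=\max\Big\{1,\ \sqrt{\rho/\delta}\,(G/\varepsilon)^{3/2}\Big\},
$$

for every $K\ge1$ and every $\rho\in[0,\delta]$. Local steps thus reduce communication linearly up to a critical interval, which is set by the tolerated inconsistency. The upper bound is attained by a new method, FedTether. The lower bound holds for all randomized algorithms, even with exact gradients and unlimited messages.

## 1 Introduction

Since McMahan et al. (2017), federated learning (FL) has relied on clients taking many local steps between communications. On heterogeneous data these steps pull the local models apart. FedSpeed (Sun et al., 2023) restrains them with a prox-term and a prox-correction term, and adds a gradient perturbation. For smooth losses with bounded heterogeneity, its analysis gives a squared gradient norm of $O(1/T)$ after $T$ rounds, with a local interval $K$ of order $T$. In its experiments, accuracy changes little when $K$ grows and $KT$ is held fixed.

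This leaves two questions. The first is *how far a larger local interval can replace communication*. For smooth losses, minibatch SGD also reaches $O(1/T)$ with $K$ of order $T$, so that rate does not isolate a benefit of local updates. The ReLU networks in the experiments are also not smooth. The second question is *what local consistency costs*. A strong prox-term keeps the clients together, but it limits what they can do alone.

We answer both questions for Lipschitz nonconvex losses. We attach a consistency radius $\rho$ to Goldstein stationarity and find the minimax round complexity jointly in $K$ and $\rho$. Throughout, all clients participate and the dimension is unrestricted. The lower bound also needs $m\ge2$, $\varepsilon\le cG$ and $G\delta\le\Delta\le G^2\delta/\varepsilon$. Our contributions are as follows.

- We propose FedTether, in which clients keep private offsets from a common moving anchor. It divides the $\Delta G^2/(\delta\varepsilon^3)$ rounds of synchronous training by $\min\{K,K_\rho\}$, up to a constant. It solves no local problem to a prescribed accuracy.
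- We prove a matching lower bound for all $K$ and all $\rho\in[0,\delta]$, with no logarithmic gap. For large $K$, a $K$-fold saving requires an inconsistency of order $K^2\delta(\varepsilon/G)^3$. At or below $\rho=\delta(\varepsilon/G)^3$, local training saves at most a constant factor.
- For weakly convex clients, we show that an intermediate radius already certifies ordinary Goldstein stationarity of the global loss, so FedTether's guarantee transfers to the standard criterion.

## 2 Related Work

**Local consistency.** FedProx (Li et al., 2020), SCAFFOLD (Karimireddy et al., 2020), FedPD (Zhang et al., 2021), FedDyn (Acar et al., 2021) and FedSpeed control client disagreement through penalties or corrections. Sun and Tao (2026) survey this principle. These analyses assume smoothness, which converts disagreement into a proportional gradient error. No such conversion exists for Lipschitz losses, so we treat disagreement as a separate parameter.

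**Benefits of local steps.** Without data similarity, local computation is known to reduce communication for nonsmooth convex losses (Scaman et al., 2018; Lan et al., 2020) and for smooth strongly convex losses (Mishchenko et al., 2022). Arjevani and Shamir (2015) prove convex lower bounds. Patel et al. (2022) study smooth nonconvex losses under similarity assumptions.

**Nonsmooth nonconvex optimization.** Zhang et al. (2020) gave finite-time guarantees for the stationarity notion of Goldstein (1977). Cutkosky et al. (2023) obtained the optimal stochastic complexity $\Delta G^2/(\delta\varepsilon^3)$. Their lower bound, like ours, needs $\Delta\lesssim G^2\delta/\varepsilon$. Kornowski (2026) proved a lower bound of this order for exact gradients. Decentralized methods (Sahinoglu and Shahrampour, 2024; Chen et al., 2026) use order $\delta^{-1}\varepsilon^{-3}$ iterations and communicate in each. We know of no published result that determines the dependence on a separate consistency radius.

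Our algorithm builds on the online-to-nonconvex conversion of Cutkosky et al. (2023) and its regularized form (Zhang and Cutkosky, 2024). Persistent elastic offsets appear in Zhang et al. (2015), and global momentum inside local steps appears in Xu et al. (2021). Paying for a momentum update with a descent step follows the energy argument of Hermant et al. (2026). Our lower bound uses maxima with offsets (Nemirovski, 1994), alternating links (Arjevani and Shamir, 2015), and gated chains with random rotations (Carmon et al., 2020). Its new ingredient is a construction whose descent direction survives both a common perturbation of size $\delta$ and private perturbations of size $\rho$.

## 3 Methodology

**Notation and preliminaries.** We minimize

$$F(x)=\frac1m\sum_{i=1}^mF_i(x),\qquad x\in\mathbb R^d.$$

The norm is Euclidean, $\Pi_R$ is the projection onto the ball of radius $R$ about $0$, and $t_+=\max\{t,0\}$. The symbols $O,\Omega,\Theta,\lesssim,\gtrsim$ hide absolute constants. We write $\partial f$ for the Clarke subdifferential and $\partial_\delta f(x)=\operatorname{conv}\bigcup_{\|y-x\|\le\delta}\partial f(y)$ for the Goldstein subdifferential.

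**Stationarity with a consistency radius.** Define

$$
\partial_{\delta,\rho}F(x)=\operatorname{conv}\bigcup_{\|y-x\|\le\delta}\frac1m\sum_{i=1}^m\partial_\rho F_i(y),\qquad 
\mathcal E_{\delta,\rho}(x)=\operatorname{dist}\big(0,\partial_{\delta,\rho}F(x)\big).
$$

A Goldstein certificate averages global gradients over points $y$ near $x$. Here each client may contribute gradients from local models within $\rho$ of the common point $y$. This mirrors the two residuals of a primal-dual method: the mean local gradient and the consensus error.

The set $\partial_{\delta,0}F(x)$ contains $\partial_\delta F(x)$, with equality for Clarke regular clients. Both of our bounds at $\rho=0$ also hold for $\partial_\delta F$ itself.

### 3.1 FedTether Algorithm

The server keeps an anchor $x^t$ and a velocity $v^t$. Client $i$ keeps an offset $e_i^t$. The parameters are a prox weight $\lambda$ and a window length $N$ that divides $T$. Set $D=\delta/(4N)$.

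> **Algorithm 1 (FedTether).** Start from $x^0$, with $v^0=0$ and $e_i^0=0$. In round $t=0,\dots,T-1$:
>
> 1. From a shared seed, draw independent $\tau_k\sim\mathrm{Unif}[0,1]$ and $\xi_k$ uniform in the ball of radius $\delta/4$. The common points are $y_k=x^t+\frac{k+\tau_k}{K}v^t+\xi_k$, for $0\le k<K$.
> 2. Client $i$ sets $p_{i,0}=e_i^t$ and $u_{i,0}=0$. For $k=0,\dots,K-1$, it queries a stochastic gradient $g_{i,k}$ at $y_k+p_{i,k}+\tau_ku_{i,k}$ and updates
> $$p_{i,k+1}=p_{i,k}+u_{i,k},\qquad u_{i,k+1}=\Big(1-\frac1K\Big)u_{i,k}-\frac{\lambda}{K^2}\Big(g_{i,k}+\frac{e_i^t}{\lambda}\Big).$$
> 3. Client $i$ uploads $b_i^t=\frac1K\sum_kg_{i,k}+e_i^t/\lambda$ and $\hat e_i=\Pi_{\lambda G}(p_{i,K})$.
> 4. The server computes $b^t=\frac1m\sum_ib_i^t$ and $c^t=\Pi_{2D}(\frac1m\sum_i\hat e_i)$. The new state is
> $$x^{t+1}=x^t+v^t+c^t,\qquad v^{t+1}=\Pi_D\Big(v^t-\frac\lambda2b^t\Big),\qquad e_i^{t+1}=\hat e_i-c^t.$$
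>
> Return $\hat x$ uniformly from $\{x^0,x^N,\dots,x^{T-N}\}$.

**Prox-correction term.** The vector $e_i^t/\lambda$ is held fixed during a round and corrects the local gradient, as the prox-correction term does in FedSpeed. Here it is the force of a spring that ties the client to the anchor. Clients are not reset to the anchor, because on a nonsmooth loss each reset could cost order $G\rho$ in function value.

**Moving anchor.** The anchor travels during the local interval. Clients can therefore move much farther than $\rho$ in one round while every query stays within $\rho$ of a common point. A round sends two vectors in each direction.

**Synchronous variant.** When $K_\rho=1$, we use one local step and set $\hat e_i=0$. All queries are then made at the common point.

## 4 Convergence Analysis

**Assumption 4.1 (Lipschitz losses).** Each $F_i$ is $G$-Lipschitz.

**Assumption 4.2 (Bounded stochastic gradient).** A query of client $i$ at $y$ returns, using fresh randomness, a vector $g$ with $\|g\|\le G$. For almost every $y$, $\mathbb Eg=\nabla F_i(y)$.

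**Assumption 4.3 (Bounded gap).** $F(x^0)-\inf F\le\Delta$.

A *$(T,K)$-algorithm* runs for $T$ rounds. In a round, each client makes at most $K$ queries to its own loss. A query may depend on a shared random seed, on all clients' answers from earlier rounds, and on that client's earlier answers in the current round. The output is any function of the seed and all answers. Let $T^*$ be the least $T$ such that, in every dimension, some $(T,K)$-algorithm achieves $\mathbb E\,\mathcal E_{\delta,\rho}(\hat x)\le\varepsilon$ on all instances satisfying Assumptions 4.1–4.3.

**Proof sketch.** For the upper bound, the server runs online gradient descent on its velocity. The regret contains a stability term $\lambda\|b^t\|^2/4$ per round, which is what limits synchronous training to $\varepsilon^{-3}$. The local steps lower a potential by at least this amount, up to an error $O(\lambda G^2/K)$. The remaining constraint is consistency, which requires $\lambda\lesssim\rho/G$.

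For the lower bound, we hide a sequence of directions that two groups of clients must discover in turn. Either group alone may see no descent. Together they always do, provided their evaluation points are close. The length of the sequence is governed by how close those points are. Full proofs are in the Appendix.

**Theorem 4.4 (Upper bound).** *Let Assumptions 4.1–4.3 hold, with $0\le\rho\le\delta$ and $G\delta\le\Delta$. If $0<5\lambda G\le\rho$, Algorithm 1 satisfies*

$$
\mathbb E\,\mathcal E_{\delta,\rho}(\hat x)\le\frac{8\Delta N}{\delta T}+\frac{\delta}{\lambda N^2}+\frac{72\lambda G^2N}{\delta K}+\frac{G}{\sqrt{NK}}.\tag{1}
$$

*The synchronous variant satisfies (1) with $K=1$ and $\rho=0$, for any $\lambda>0$. Consequently, for $0<\varepsilon\le G$,*

$$T^*=O\!\left(\frac{\Delta G^2}{\delta\varepsilon^3\min\{K,K_\rho\}}\right),\qquad K_\rho=\max\Big\{1,\sqrt{\rho/\delta}\,(G/\varepsilon)^{3/2}\Big\}.$$

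**Theorem 4.5 (Lower bound).** *There is an absolute constant $c>0$ with the following property. For all $m\ge2$, $K\ge1$, $0\le\rho\le\delta$, $0<\varepsilon\le cG$ and $G\delta\le\Delta\le G^2\delta/\varepsilon$,*

$$T^*=\Omega\!\left(\frac{\Delta G^2}{\delta\varepsilon^3\min\{K,K_\rho\}}\right).$$

*This holds even if each query reveals the germ of $F_i$ at the query point, including its exact value and all derivatives that exist.*

In the range of Theorem 4.5, the two bounds match. Three cases are shown below.

| Consistency radius $\rho$ | Critical interval $K_\rho$ | Order of $T^*$ for $K\ge K_\rho$ |
|---|---|---|
| at most $\delta(\varepsilon/G)^3$ | $1$ | $\Delta G^2/(\delta\varepsilon^3)$ |
| $\delta\varepsilon/G$ | $G/\varepsilon$ | $\Delta G/(\delta\varepsilon^2)$ |
| $\delta$ | $(G/\varepsilon)^{3/2}$ | $\Delta G^{1/2}/(\delta\varepsilon^{3/2})$ |

**Corollary 4.6 (Ordinary Goldstein stationarity).** *Let Assumptions 4.1–4.3 hold, with $G\delta\le\Delta$ and $0<\varepsilon\le G$. Suppose each $F_i+\frac\kappa2\|\cdot\|^2$ is convex, for some $\kappa\ge0$. Then FedTether achieves $\mathbb E\operatorname{dist}(0,\partial_{2\delta}F(\hat x))\le9\varepsilon$ within*

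$$O\!\left(\frac{\Delta G}{\delta\varepsilon^2}\sqrt{1+\frac{\kappa\delta}{\varepsilon}}+\frac{\Delta G^2}{K\delta\varepsilon^3}\right)$$

*rounds.* We do not claim optimality for this smaller class.

**Remark 4.7.** Radii much smaller than $\delta$ matter even for convex clients. Take $F_{1,2}(x)=(\omega x_1\pm x_2)_+$ with $0<\omega\le1$, and $x=(2\delta,0)$. Every element of $\partial_\delta F(x)$ has first coordinate at least $\omega/2$, yet $\mathcal E_{\delta,\rho}(x)=0$ once $\rho\ge2\omega\delta$. So a radius of order $\delta\varepsilon/G$ or less is needed to certify ordinary stationarity. At that radius, the optimal dependence on accuracy is $\varepsilon^2\asymp1/T$.

**Remark 4.8.** The saving comes from adaptive local updates and cannot be obtained by minibatching. The identical-client instance of Appendix B.5 shows that, in the range of Theorem 4.5, a method that fixes its queries at the start of each round needs $\Omega(\Delta G^2/(\delta\varepsilon^3))$ rounds. This holds for every batch size and every $\rho\le\delta$.

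## 5 Conclusion

For Lipschitz nonconvex losses in the stated range, the optimal product $KT$ stays constant in order until $K$ reaches $K_\rho$. Further local steps save at most a constant factor. The critical interval grows as the square root of the tolerated inconsistency, which gives local consistency a definite price in communication.

These are worst-case, high-dimensional results for local oracles and full participation. Client sampling, gains from data similarity, and generalization are not addressed.

## References

- D. A. E. Acar et al. Federated learning based on dynamic regularization. ICLR, 2021.
- Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.
- Y. Carmon, J. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. Math. Program., 2020.
- C. Chen, X. Chen, W. Gao and L. Luo. Decentralized nonsmooth nonconvex optimization with client-data sampling. arXiv:2601.19381, 2026.
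- F. H. Clarke. *Optimization and Nonsmooth Analysis*. Wiley, 1983.
- A. Cutkosky, H. Mehta and F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. ICML, 2023.
- A. Goldstein. Optimization of Lipschitz continuous functions. Math. Program., 1977.
- J. Hermant et al. Continuized Nesterov momentum achieves the $O(\varepsilon^{-7/4})$ complexity in smooth nonconvex optimization. arXiv:2602.05504, 2026.
- S. P. Karimireddy et al. SCAFFOLD: Stochastic controlled averaging for federated learning. ICML, 2020.
- G. Kornowski. The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780, 2026.
- G. Lan, S. Lee and Y. Zhou. Communication-efficient algorithms for decentralized and stochastic optimization. Math. Program., 2020.
- T. Li et al. Federated optimization in heterogeneous networks. MLSys, 2020.
- B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.
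- K. Mishchenko, G. Malinovsky, S. Stich and P. Richtárik. ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally! ICML, 2022.
- A. Nemirovski. On parallel complexity of nonsmooth convex optimization. J. Complexity, 1994.
- K. K. Patel et al. Towards optimal communication complexity in distributed non-convex optimization. NeurIPS, 2022.
- E. Sahinoglu and S. Shahrampour. Online optimization perspective on first-order and zero-order decentralized nonsmooth nonconvex stochastic optimization. arXiv:2406.01484, 2024.
- K. Scaman et al. Optimal algorithms for non-smooth distributed optimization in networks. NeurIPS, 2018.
- Y. Sun, L. Shen, T. Huang, L. Ding and D. Tao. FedSpeed: Larger local interval, less communication round, and higher generalization accuracy. ICLR, 2023.
- Y. Sun and D. Tao. A consistency principle for federated learning. arXiv:2611.39510, 2026.
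- J. Xu, S. Wang, L. Wang and A. Yao. FedCM: Federated learning with client-level momentum. arXiv:2106.10874, 2021.
- J. Zhang, H. Lin, S. Jegelka, S. Sra and A. Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. ICML, 2020.
- Q. Zhang and A. Cutkosky. Random scaling and momentum for non-smooth non-convex optimization. ICML, 2024.
- S. Zhang, A. Choromanska and Y. LeCun. Deep learning with elastic averaging SGD. NeurIPS, 2015.
- X. Zhang et al. FedPD: A federated learning framework with adaptivity to non-IID data. IEEE Trans. Signal Process., 2021.

## Appendix A. Proofs of the Upper Bounds

We use the following standard inequality. If $u^+$ is the projection of $u-\eta g$ onto a closed convex set containing $u^*$, then

$$
\langle g,u-u^*\rangle\le\frac{\|u-u^*\|^2-\|u^+-u^*\|^2}{2\eta}+\frac\eta2\|g\|^2.\tag{2}
$$

It holds on every sample path, so $u^*$ may be chosen in hindsight.

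Let $\tilde F_i(x)=\mathbb EF_i(x+\xi)$, with $\xi$ uniform in the ball of radius $\delta/4$. This function is $G$-Lipschitz and continuously differentiable, and $\nabla\tilde F_i(x)=\mathbb E\nabla F_i(x+\xi)$. Define

$$
\Phi^t=\frac1m\sum_i\Big[\tilde F_i(x^t+e_i^t)+\frac{\|e_i^t\|^2}{2\lambda}\Big],\qquad \bar e^t=\frac1m\sum_ie_i^t.
$$

Let $\bar g^t$ be the mean of the $mK$ stochastic gradients in round $t$, so that $b^t=\bar g^t+\bar e^t/\lambda$. A *window* consists of the rounds $jN,\dots,(j+1)N-1$.

**Lemma A.1 (Bounded offsets).** *We have $\|e_i^t\|\le2\lambda G$ and $\|u_{i,k}\|\le3\lambda G/K$. Every query lies within $5\lambda G$ of its common point. Every common point lies within $\delta$ of the first anchor of its window.*

*Proof.* Both $\hat e_i$ and $c^t$ have norm at most $\lambda G$, which gives the first bound. Hence $\|g_{i,k}+e_i^t/\lambda\|\le3G$, and the second bound follows by induction on $k$. A query therefore has offset at most $2\lambda G+3\lambda G$. The anchor moves by at most $3D$ per round, and $3DN+\delta/4=\delta$. ∎

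**Lemma A.2 (One round).**

$$
\mathbb E[\Phi^{t+1}-\Phi^t]\le\mathbb E\Big[\langle\bar g^t,v^t\rangle-\frac\lambda4\|b^t\|^2-\frac{2D}\lambda\|\bar e^{t+1}\|\Big]+\frac{18\lambda G^2}K.
$$

*Proof.* We follow the potential through three operations.

*Local steps.* Fix a client and drop its index. Put $w_k=x^t+\frac kKv^t+p_k$. The $k$-th query is made at $w_k+\tau_k(w_{k+1}-w_k)+\xi_k$. Integrating over $\tau_k$, $\xi_k$ and the oracle noise gives

$$\mathbb E[\tilde F(w_{k+1})-\tilde F(w_k)]=\mathbb E\langle g_k,\,v^t/K+u_k\rangle.$$

By Cauchy–Schwarz,

$$\frac{\|p_K\|^2-\|e^t\|^2}{2\lambda}\le\sum_k\Big[\frac{\langle e^t,u_k\rangle}\lambda+\frac K{2\lambda}\|u_k\|^2\Big].$$

So the client's potential changes in expectation by at most $\mathbb E[\langle\frac1K\sum_kg_k,v^t\rangle+\sum_k\ell_k(u_k)]$, where

$$\ell_k(u)=\langle g_k+e^t/\lambda,u\rangle+\frac K{2\lambda}\|u\|^2.$$

The update of $u_k$ is a gradient step on the convex function $\ell_k$, with step size $\lambda/K^2$. Lemma A.1 gives $\|\nabla\ell_k(u_k)\|\le6G$. By (2), for every $u^*$,

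$$\sum_k\ell_k(u_k)\le K\langle b_i^t,u^*\rangle+\frac{K^2}\lambda\|u^*\|^2+\frac{18\lambda G^2}K.$$

For $u^*=-\lambda b_i^t/(2K)$, the first two terms sum to $-\lambda\|b_i^t\|^2/4$. Their mean over the clients is at most $-\lambda\|b^t\|^2/4$.

*Clipping.* Shrinking an offset radially from norm $R>\lambda G$ to norm $\lambda G$ raises $\tilde F_i$ by at most $G(R-\lambda G)$. It lowers the quadratic term by at least that much.

*Recentering.* Moving $c^t$ from the offsets to the anchor leaves every local model unchanged. It changes the mean quadratic term by $-(2\langle\bar e^{t+1},c^t\rangle+\|c^t\|^2)/(2\lambda)$. By the definition of $c^t$, we have $\langle\bar e^{t+1},c^t\rangle=2D\|\bar e^{t+1}\|$. ∎

### A.1 Proof of Theorem 4.4

For $\|v^*\|\le D$, apply (2) to the server update and use $\bar g^t=b^t-\bar e^t/\lambda$:

$$
\langle\bar g^t,v^t-v^*\rangle\le\frac{\|v^t-v^*\|^2-\|v^{t+1}-v^*\|^2}\lambda+\frac\lambda4\|b^t\|^2+\frac{2D}\lambda\|\bar e^t\|.
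$$

In each window $W$, take $v^*$ of norm $D$ opposite to $\sum_{t\in W}\bar g^t$. Insert the result into Lemma A.2 and sum over all rounds. The $\|b^t\|^2$ terms cancel. The $\|\bar e^t\|$ terms have a nonpositive sum, because $\bar e^0=0$. Hence

$$
D\sum_W\mathbb E\Big\|\sum_{t\in W}\bar g^t\Big\|\le\Phi^0-\mathbb E\Phi^T+\frac{4D^2T}{\lambda N}+\frac{18\lambda G^2T}K.\tag{3}
$$

We have $\Phi^0\le F(x^0)+G\delta/4$ and $\Phi^T\ge\inf F-\lambda G^2/2$. Since $5\lambda G\le\delta$ and $G\delta\le\Delta$, their difference is at most $2\Delta$.

Now replace each stochastic gradient by the true gradient at its query point, which exists almost surely. By Lemma A.1, the resulting window mean belongs to $\partial_{\delta,\rho}F$ at the window's first anchor. The replacement changes the window mean by an average of $NK$ martingale differences, each with second moment at most $G^2$. This average has expected norm at most $G/\sqrt{NK}$. Dividing (3) by $DT$ proves (1).

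In the synchronous variant, $\mathbb E[\Phi^{t+1}-\Phi^t]=\mathbb E\langle\bar g^t,v^t\rangle$ and $\|b^t\|\le G$. So Lemma A.2 holds with $K=1$ for every $\lambda$. Also $\Phi^T\ge\inf F$. The same argument applies, and the window mean of the true gradients lies in $\partial_\delta F$.

If $K_\rho>1$, choose

$$
N=\Big\lceil\max\Big\{\sqrt{\frac{20G\delta}{\rho\varepsilon}},\ \frac{1152G^2}{K\varepsilon^2}\Big\}\Big\rceil,\qquad\lambda=\frac{4\delta}{\varepsilon N^2},\qquad T=N\Big\lceil\frac{32\Delta}{\delta\varepsilon}\Big\rceil.
$$

Then $5\lambda G\le\rho$, and each term of (1) is at most $\varepsilon/4$. The bound on $T^*$ follows from $\sqrt{G\delta/(\rho\varepsilon)}=G^2/(\varepsilon^2K_\rho)$. If $K_\rho=1$, use the synchronous variant with $N=\lceil1152G^2/\varepsilon^2\rceil$ and the same formulas for $\lambda$ and $T$. ∎

### A.2 Proof of Corollary 4.6

Put $a=\min\{\delta,\varepsilon/\kappa\}$ and $\rho=a\varepsilon/G$. Let $g\in\frac1m\sum_i\partial_\rho F_i(y)$. Write the weak convexity inequality at each point within $\rho$ of $y$, move its base point to $y$, and average. For all $z$ this gives

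$$F(z)\ge F(y)+\langle g,z-y\rangle-\kappa\|z-y\|^2-2G\rho-\kappa\rho^2.$$

Here $\kappa\le\varepsilon/a$ and $2G\rho+\kappa\rho^2\le3a\varepsilon$. Therefore the function $z\mapsto F(z)-\langle g,z-y\rangle+\frac{4\varepsilon}a\|z-y\|^2$ has a minimizer $z$ with $\|z-y\|\le a$. Its optimality condition gives $\operatorname{dist}(g,\partial F(z))\le8\varepsilon$. Taking convex combinations,

$$\operatorname{dist}(0,\partial_{2\delta}F(x))\le\mathcal E_{\delta,\rho}(x)+8\varepsilon.$$

Apply Theorem 4.4, with $K_\rho\ge(G/\varepsilon)\sqrt{a/\delta}$. ∎

## Appendix B. Proof of the Lower Bound

We first work at unit scale. Fix a slope $\theta\in(0,\frac12]$ and a disagreement $r\in(0,1]$, and set

$$\nu=\min\{(r\theta)^{-1/2},\ \theta^{-2}\}.$$

The index $a\in\{1,2\}$ labels two groups of clients, and $f'(x;v)$ is the one-sided directional derivative.

### B.1 Definitions and a basic building block

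A pair $(y_1,y_2)$ is *close at $x$* if $\|y_a-x\|\le1$ for both $a$ and $\|y_1-y_2\|\le r$.

A function is *tame* if it is Lipschitz, directionally differentiable everywhere, and $f'(x;x)-f(x)$ is bounded. Affine maps, maxima, minima and the norm are tame. By the chain rule, compositions of tame functions are tame. All functions in B.1–B.4 are tame for this reason.

For $\gamma>0$, let $Z_k=\{x:|x_j|<\gamma\text{ for all }j>k\}$. On $Z_k$ we call the coordinates after $k$ *small*. We always take $\gamma<\frac12$ as small as needed. A pair $(f_1,f_2)$ is a *$w$-alternating chain* if both of the following hold.

- On each $Z_k$, both functions depend only on $x_1,\dots,x_{k+1}$.
- For each $a$, any $w$ consecutive indices include one that is *blocked for $a$*. Index $k+1$ is blocked for $a$ if, on $Z_k$, the function $f_a$ depends only on $x_1,\dots,x_k$.

For $\Lambda\ge1$, define

$$q(t)=\begin{cases}\Lambda e^{-t/\Lambda},&t\ge0,\\ \Lambda-t,&t\le0,\end{cases}\qquad\bar q=\min\{q,\Lambda\}.$$

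Both functions are positive, nonincreasing, $1$-Lipschitz and tame, and $q'=-\bar q/\Lambda$.

A *rope* is a vector $t=(t_0,\dots,t_n)$ with $n$ even. We allow $t_0=+\infty$, with $q(\infty)=0$. Define

$$
\mu_j=\min_{i\le j}\Big(t_i+\frac i{2n}\Big),\qquad\mu=\mu_n,\qquad d_a(t)=\sum_{\substack{1\le j\le n\\ j\equiv a\ (\mathrm{mod}\ 2)}}\big(q(\mu_j)-q(\mu_{j-1})\big).
$$

Define $\bar d_a$ in the same way from $\bar q$.

**Lemma B.1 (Ropes).**

1. *$d_a,\bar d_a\ge0$. Moreover $d_1+d_2=q(\mu)-q(t_0)$ and $\bar d_1+\bar d_2=\bar q(\mu)-\bar q(t_0)$.*
2. *$d_a$ and $\bar d_a$ are $1$-Lipschitz in the $\ell_1$ norm.*
3. *The derivative of $d_a$ along $(1,\dots,1)$ is $-\bar d_a/\Lambda$.*
4. *Suppose $|t_i|<1/(4n)$ for all $i\ge j$. If $j=0$, then $d_a=0$. If $j\ge1$, then $d_a$ depends only on $t_0,\dots,t_j$, and it depends on $t_j$ only if $j\equiv a$.*

*Proof.* Part 1 holds because $\mu_j$ is nonincreasing in $j$ and the sum telescopes.

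For part 2, let $\iota_j=1$ if $1\le j\le n$ and $j\equiv a$, and $\iota_j=0$ otherwise. Then $d_a=\sum_{j=0}^n(\iota_j-\iota_{j+1})q(\mu_j)$. When only $t_i$ varies, away from finitely many ties, the $\mu_j$ that move have consecutive indices and a common value. Their coefficients sum to $0$ or $\pm1$. The same holds for $\bar d_a$.

Part 3 follows from $q'=-\bar q/\Lambda$. In part 4, the offsets force $\mu_i=\mu_j$ for all $i\ge j$. ∎

A *gadget of length $M\ge3$ and height $h$* is a pair of tame functions $\psi_1,\psi_2$ on $\mathbb R^M$ with the following properties. Here $C_0\ge1$ is a sufficiently large absolute constant.

- **(G1)** Each $\psi_a$ is $C_0$-Lipschitz and $\psi_a(0)\le0$. If all coordinates are at least $-6$, then $\psi_a\le C_0h/\theta$. If $|x_M|<\gamma$, then $\psi_a\ge-h$.
- **(G2)** The pair is a $3$-alternating chain.
- **(G3)** For each $x$ there is a coordinatewise nonnegative $v$ with $\|v\|\le C_0$ such that every pair close at $x$ satisfies
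$$\psi_1'(y_1;v)+\psi_2'(y_2;v)\le-\theta,\qquad\psi_a'(y_a;v)\le C_0\theta.$$

**Lemma B.2 (Gadgets).** *There is a gadget with $\theta\le h\lesssim1$ and $M/h\gtrsim\nu/\theta$.*

We use one construction for small $r$ and another for large $r$.

### B.2 Proof of Lemma B.2 for $r\le\theta/40$

Here the ropes compete in a maximum. Take $\Lambda=1$ and

$$J=\Big\lfloor\min\Big\{\frac\theta{40r},\ \theta^{-2}\Big\}\Big\rfloor,\qquad n=2\Big\lceil\frac1{\theta\sqrt J}\Big\rceil,\qquad M=Jn,\qquad h=3\theta.$$

Then $M\ge2\sqrt J/\theta\gtrsim\nu$. Since $n\le4/(\theta\sqrt J)$,

$$\theta\sqrt{Mn}\le4,\qquad rJ\sqrt{Mn}\le\tfrac1{10}.\tag{4}$$

Split $x$ into consecutive groups $x^1,\dots,x^J\in\mathbb R^n$, and form the ropes $t^s=(+\infty,\ J\sqrt M\,x^s)$. Define

$$\chi(\mu)=(-1-\mu)_+-(\mu-1)_+,\qquad\varphi_a(t)=d_a(t)+\chi(\mu(t)),$$

$$\psi_a(x)=\frac\theta J\max_{1\le s\le J}\big[\varphi_a(t^s)-3s\big].$$

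By Lemma B.1,

$$\varphi_a\ge-(\mu-1)_+\ \text{ always},\qquad\varphi_a\le2\ \text{ if }|\mu|\le1.\tag{5}$$

*(G1).* The function $\varphi_a$ is $2$-Lipschitz in $\ell_1$, so $\psi_a$ is $8$-Lipschitz by (4). By (5), $\psi_a(0)\le0$. If $x\ge-6$, then $\varphi_a\le1+12J\sqrt M$, so $\psi_a\le12\theta\sqrt M\le48$. If $x_M$ is small, then $\mu(t^J)\le1$, so $\psi_a\ge-3\theta$.

*(G2).* Suppose the first small coordinate is node $j$ of rope $s$. Then $\varphi_a(t^s)\ge0$, while all later ropes have $\varphi_a\le2$. No later rope attains the maximum. Since $\chi$ vanishes on $[-1,1]$, the term $\chi(\mu(t^s))$ does not depend on the small coordinates. Lemma B.1(4) now gives the chain property, and this index is blocked for $a\not\equiv j$.

*(G3).* Take $v=4M^{-1/2}(1,\dots,1)$, which raises every rope at rate $4J$. The derivative of branch $s$ of $\psi_a$ is at most $-4\theta\bar d_a(t^s)\le0$. If $|\mu(t^s)|>1$, it is at most $-4\theta$.

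Let $s_a$ be an active branch that attains $\psi_a'(y_a;v)$. It remains to treat the case $|\mu(t^{s_a}(y_a))|\le1$ for both $a$. By (4), each rope differs by at most $\frac1{10}$ in $\ell_1$ between $y_1$ and $y_2$. If $s_1<s_2$, then (5) gives

$$\varphi_2(t^{s_1}(y_2))-3s_1\ge-\tfrac1{10}-3s_1>2-3s_2\ge\varphi_2(t^{s_2}(y_2))-3s_2,$$

so $s_2$ would not be active. The case $s_2<s_1$ is symmetric. Hence $s_1=s_2=s$, and Lemma B.1 gives

$$\bar d_1(t^s(y_1))+\bar d_2(t^s(y_2))\ge\bar q(1)-\tfrac1{10}>\tfrac14.$$

The two derivatives therefore sum to at most $-\theta$. ∎

### B.3 Proof of Lemma B.2 for $r>\theta/40$

Here the ropes are placed in series, and the far end of each one opens the next. Take

$$n=2\lceil(r\theta)^{-1/2}\rceil,\quad\Lambda=\lceil40\sqrt{r/\theta}\,\rceil,\quad S=\Lambda^2,\quad M=S(n+1),\quad h=12\theta S.$$

Then $7\le\Lambda\le47\sqrt{r/\theta}$. Hence $\theta\le h\lesssim1$ and $M/h\gtrsim\nu/\theta$, and

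$$nr\le\Lambda/10,\qquad\theta n\Lambda\le188.\tag{6}$$

Split $x$ into $S$ consecutive groups and form the ropes

$$t^s=(x_0^s,\ \sqrt n\,x_1^s,\ \dots,\ \sqrt n\,x_{n-1}^s,\ x_n^s).$$

By Cauchy–Schwarz,

$$\|t^s(x)-t^s(y)\|_1\le n\|x^s-y^s\|,\qquad\sum_s\|t^s(x)-t^s(y)\|_1\le n\Lambda\|x-y\|.\tag{7}$$

Write $\alpha_s=t_0^s$ and $\beta_s=t_n^s$ for the two ends, and set $\beta_0=4$. Define a gate and a measure of the lag between the ends:

$$\sigma(\beta)=10\min\{(\beta-2)_+,1\},\qquad Q_s=\big(q(\max\{\beta_s+1,7\})-q(\alpha_s)\big)_+,\qquad Q=\sum_sQ_s.$$

The gadget is

$$
\psi_a=\theta\Big[8\sum_sd_a(t^s)-\min\{Q,2S\}-\sum_s\min\{\alpha_s+1,\sigma(\beta_{s-1})\}-2(\beta_S-1)_+\Big].
$$

If $Q_s>0$, then $\alpha_s>7$. Also $\mu(t^s)\le\beta_s+\frac12$. So Lemma B.1(1) gives

$$Q_s\le\bar d_1(t^s)+\bar d_2(t^s).\tag{8}$$

*(G1).* The bracket is $O(1)$-Lipschitz in the $\ell_1$ norm of all the ropes. By (6) and (7), $\psi_a$ is $O(1)$-Lipschitz. We have $\psi_a(0)=-\theta$. If $x\ge-6$, then $\psi_a\le\theta S(8\Lambda+48\sqrt n+5)\lesssim S\le h/\theta$. If $\beta_S$ is small, then $\psi_a\ge-12\theta S$.

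*(G2).* Suppose the first small coordinate is node $j$ of rope $s$. Then $\beta_s$ is small, all terms belonging to later ropes vanish, and the last term vanishes. Also $Q_s=(q(7)-q(\alpha_s))_+$. If $j=0$, the only small coordinate that matters is $\alpha_s$. If $j\ge1$, small coordinates enter only through $d_a(t^s)$, and the index is blocked for $a\not\equiv j$. As $n$ is even, any three consecutive indices include a blocked one for each $a$.

*(G3).* Let $\mathbf 1_s$ be the direction that raises all nodes of rope $s$ at unit rate. Its norm is at most $\sqrt3$. Along $\mathbf 1_s$, the last two terms of $\psi_a$ do not increase, and

$$d_a(t^s)'=-\bar d_a(t^s)/\Lambda,\qquad Q_s'\ge-Q_s/\Lambda\ge-1.$$

The sum $Q$ depends only on the $2S$ rope ends. On the unit ball about $x$, it differs from $Q(x)$ by at most $\sqrt{2S}\le S/4$. There are three cases.

*Case 1: $\beta_S(x)\ge4$.* Take $v=\mathbf 1_S$. Throughout the ball, $\psi_a'\le\theta(1-2)=-\theta$.

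*Case 2: $Q(x)>S$.* Take $v=\Lambda^{-1}\sum_s\mathbf 1_s$, which has norm at most $\sqrt3$. Then $Q'\ge-Q/S$, so the derivative of $-\min\{Q,2S\}$ is at most $2$. Thus

$$\psi_a'(y_a;v)\le\theta\Big[2-\frac8S\sum_s\bar d_a(t^s(y_a))\Big]\le2\theta.$$

By (6)–(8),

$$\sum_s\big[\bar d_1(t^s(y_1))+\bar d_2(t^s(y_2))\big]\ge Q(y_1)-n\Lambda r\ge0.65\,S.$$

The two derivatives sum to at most $\theta(4-5.2)\le-\theta$.

*Case 3: $\beta_S(x)<4$ and $Q(x)\le S$.* Choose $s$ with $\beta_{s-1}(x)\ge4>\beta_s(x)$, and take $v=4\cdot\mathbf 1_s$. Throughout the ball we have $\sigma(\beta_{s-1})=10$, $Q<2S$, $\beta_s<5$ and $Q_s=(q(7)-q(\alpha_s))_+$. So no term of $\psi_a$ increases along $v$.

If $\alpha_s(x)<8$, the third term gives $\psi_a'\le-4\theta$. Otherwise $\alpha_s\ge7$ throughout the ball, and $Q_s'=4\bar q(\alpha_s)/\Lambda$. Then Lemma B.1, (6) and (7) give

$$
\begin{aligned}
\psi_1'(y_1;v)+\psi_2'(y_2;v)&\le-\frac{4\theta}\Lambda\big[\bar d_1(t^s(y_1))+\bar d_2(t^s(y_2))+\bar q(\alpha_s(y_1))\big]\\
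&\le-\frac{4\theta}\Lambda\big[\bar q(\mu(t^s(y_1)))-nr\big]\le-4\theta\big(e^{-6/\Lambda}-\tfrac1{10}\big)\le-\theta.
\end{aligned}
$$

This proves (G3). ∎

### B.4 Concatenating gadgets

Summing many gadgets would inflate the Lipschitz constant, so we combine them through a maximum.

**Lemma B.3 (Concatenation).** *Take a gadget from Lemma B.2 and an integer $1\le P\le\theta^{-2}$. Set $M'=P(M+1)$. There is a tame $6$-alternating chain $(f_1,f_2)$ on $\mathbb R^{M'}$ with the following properties, for an absolute constant $C_1\ge1$.*

1. *Each $f_a$ is $C_1$-Lipschitz, $f_a(0)\le0$, and $f_a\ge-10hP$.*
2. *At any point whose last coordinate lies in $(-1,1)$, there is $v$ with $\|v\|\le C_1$ such that $f_1'(y_1;v)+f_2'(y_2;v)\le-\theta$ for all close pairs.*

*Proof.* Order the variables as $x^1,z_1,\dots,x^P,z_P$, with $x^p\in\mathbb R^M$ and $z_p\in\mathbb R$. Put $H=h/\theta\ge1$, $\zeta_p=z_p/H$ and $\zeta_0=4$. With the gate $\sigma$ of B.3, define

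$$A_p=\min\{\zeta_p+4,\ \sigma(\zeta_{p-1})\},\qquad B_p=\min\Big\{\big(\max_{j\ge p}\zeta_j-1\big)_+,\ 1\Big\},$$

$$W_{a,p}=h(A_p-2)+\min\{\psi_a(x^p),\ (C_0+1)H\}-(C_0+10)HB_p,$$

$$f_a^\circ=-h\sum_pA_p+\max\{0,W_{a,1},\dots,W_{a,P}\}.$$

The first term of $f_a^\circ$ has Lipschitz constant at most $11\theta\sqrt P\le11$, and each $W_{a,p}$ is $O(1)$-Lipschitz. So $f_a^\circ$ is $L_0$-Lipschitz for an absolute constant $L_0$. Let $V=\|(-1-x)_+\|$, where $x$ collects all coordinates of $x^1,\dots,x^P$. Set

$$f_a=f_a^\circ+2(L_0+1)V.$$

*Part 1.* Since $A_p\le10$, we have $f_a\ge-10hP$. At the origin, $A_1=4$ and all other $A_p$ vanish, so $f_a(0)\le-2h$.

*Chain property.* Suppose the first small coordinate lies in block $(x^p,z_p)$. For $j>p$ we have $A_j=0$ and $W_{a,j}<0$. Neither $V$ nor any $B_j$ depends on the small coordinates, and $B_p=0$. This settles the case in which the first small coordinate is $z_p$.

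Otherwise the last coordinate of $x^p$ is small, so $\psi_a(x^p)\ge-h$. There are two possibilities.

- If $\sigma(\zeta_{p-1})\le3.5$, then $A_p=\sigma(\zeta_{p-1})$, which does not depend on $z_p$.
- If $\sigma(\zeta_{p-1})>3.5$, then $\zeta_{p-1}>2$. For $j<p$ this gives $B_j=1$ and $W_{a,j}\le8h-9H<0$. Also $A_p>3.5$, so $W_{a,p}>0$. The maximum equals $W_{a,p}$, and $A_p$ cancels from $f_a^\circ$.

In both cases, small coordinates enter only through $\psi_a(x^p)$. The chain property and the blocked indices are therefore inherited from the gadget. A run of unblocked indices has length at most $2+1+2$.

*Part 2.* First suppose that $V(x)\ge4$ at the given point. Take the unit vector $v=(-1-x)_+/V(x)$. The function $V$ is convex, $1$-Lipschitz, and zero at $x+V(x)v$. For $y$ in the unit ball about the point,

$$V(x)\,V'(y;v)\le-V(y)+1\le2-V(x).$$

Thus $V'(y;v)\le-\frac12$, and $f_a'(y;v)\le-1$.

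Now suppose $V(x)<4$. All $x$-coordinates are at least $-6$ on the ball, so by (G1) the cap on $\psi_a$ is inactive. Since $\zeta_P<4=\zeta_0$, we can choose $p$ with $\zeta_{p-1}\ge4>\zeta_p$. Then $A_p=\zeta_p+4$ throughout the ball.

Let $v$ be the direction from (G3) in the coordinates $x^p$, together with the value $C_0+1$ in the coordinate $z_p$. Along $v$, no $A_j$ or $B_j$ decreases, and $V$ does not increase. The term $hA_p$ increases at rate $(C_0+1)\theta$.

Write $f_a^\circ$ as a maximum of $P+1$ branches. Every branch except the one for $W_{a,p}$ retains the term $-hA_p$, and so has derivative at most $-(C_0+1)\theta$. The remaining branch has derivative at most that of $\psi_a(x^p)$. Hence

$$f_a'(y_a;v)\le\max\{-(C_0+1)\theta,\ \psi_a'(y_a^p;v^p)\}.$$

By the two inequalities in (G3), these bounds sum to at most $-\theta$. ∎

### B.5 Hiding the coordinates

Let $U\in\mathbb R^{d\times M'}$ have orthonormal columns. For $R\ge4$, define

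$$\hat f_a(y)=f_a(U^\top\Pi_{2R}y)+3C_1(\|y\|-R)_+.$$

This function is $4C_1$-Lipschitz, with $\hat f_a(0)\le0$ and $\hat f_a\ge-10hP$. We use two instances, both started at $0$.

- **Two groups.** Split the clients into groups of sizes $m_1=\lfloor m/2\rfloor$ and $m_2=\lceil m/2\rceil$. Clients of group $a$ hold $\frac m{2m_a}\hat f_a$. The criterion is $\mathcal E=\mathcal E_{1/4,\,r/4}$.
- **Identical clients.** Every client holds $\frac12(\hat f_1+\hat f_2)$. The criterion is $\mathcal E=\mathcal E_{1/4,\,1/4}$.

In both instances the global loss is $\frac12(\hat f_1+\hat f_2)$, and each local loss is $6C_1$-Lipschitz.

**Lemma B.4 (No early stationary point).** *Let $R$ be large enough, depending on $(f_1,f_2)$ but not on $d$ or $U$. If the last coordinate of $x=U^\top\Pi_{2R}y$ lies in $(-1,1)$, then $\mathcal E(y)\ge\theta/(4C_1)$ in both instances.*

*Proof.* Let $\mathcal K$ be the convex hull of the vectors $\frac12(\nabla\hat f_1(y_1)+\nabla\hat f_2(y_2))$. Here $(y_1,y_2)$ ranges over pairs close at $y$ at which these gradients exist and $\|y_a\|\ne R$.

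The Clarke subdifferential is the convex hull of limits of gradients taken outside any null set (Clarke, 1983, Theorem 2.5.1). If $\|y'-y\|\le\frac14$, any two points within $r/2$ of $y'$ form a close pair at $y$. So in the first instance, the set defining $\mathcal E(y)$ lies in the closure of $\mathcal K$. In the second instance the same holds, using pairs with $y_1=y_2$. It suffices to bound the norm on $\mathcal K$. Write $\hat y=y/\|y\|$ when $y\neq0$.

If $\|y\|\ge R+2$, the radial term contributes at least $2C_1$ to each derivative along $\hat y$, and the other term contributes at least $-C_1$. Every element of $\mathcal K$ then has norm at least $C_1$.

If $\|y\|<R+2$, the projection is inactive on the unit ball about $y$. Each generator of $\mathcal K$ has the form

$$Ug+\omega\hat y+e,\qquad g=\tfrac12\sum_a\nabla f_a(U^\top y_a),\quad\omega\ge0,\quad\|e\|\le6C_1/R,$$

where the term $\omega\hat y$ is absent unless $\|y\|\ge R-1$. Lemma B.3 gives $\langle g,v\rangle\le-\theta/2$ for a fixed $v$ with $\|v\|\le C_1$. Each $f_a$ is tame and bounded below, and $\|U^\top y_a-x\|\le1$. Hence $\langle g,x\rangle\ge-B$ for a constant $B$ that depends only on $(f_1,f_2)$.

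These properties are preserved by convex combinations. So every element of $\mathcal K$ has this form, with

$$\|Ug+\omega\hat y\|^2\ge\|g\|^2+\omega^2-\frac{2\omega B}{R-1}\ge\frac{\theta^2}{4C_1^2}-\frac{B^2}{(R-1)^2}.$$

The claim follows for large $R$. ∎

**Lemma B.5 (Slow discovery).** *Suppose $6T<M'$ in the two-group instance, or $KT<M'$ in the identical-client instance. For $d$ large enough, every $(T,K)$-algorithm has $\mathbb E\,\mathcal E(\hat x)\ge\theta/(8C_1)$ for some $U$.*

*Proof.* Draw $U$ uniformly. Let $\hat f_a^{\,k}$ be defined like $\hat f_a$, with all columns of $U$ after the $k$-th replaced by zero. If $U^\top\Pi_{2R}y$ lies in the open set $Z_k$, then $\hat f_a=\hat f_a^{\,k+1}$ near $y$. If moreover index $k+1$ is blocked for $a$, then $\hat f_a=\hat f_a^{\,k}$ near $y$.

We run the algorithm with simulated answers and assign a level to each query.

- *Two groups.* In round $t$, choose $k\in\{6t,\dots,6t+5\}$ such that $k+1$ is blocked for $a$. All queries of group $a$ have level $k$ and are answered from $\hat f_a^{\,k}$. The output has level $6T$.
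- *Identical clients.* A client's query number $j\in\{0,\dots,K-1\}$ in round $t$ has level $k=tK+j$. It is answered from $\frac12(\hat f_1^{\,k+1}+\hat f_2^{\,k+1})$. The output has level $KT$.

In the simulation, a point $y$ of level $k$ is a function of the seed and the first $k$ columns. Given these, each later column $U_j$ is uniform on the unit sphere of a subspace of dimension at least $d-M'$. Thus

$$\Pr\big(|\langle U_j,\Pi_{2R}y\rangle|\ge\gamma\big)\le\frac{4R^2}{\gamma^2(d-M')}.$$

There are at most $(mKT+1)M'$ such events. For large $d$, none occurs with probability at least $\frac12$. In that case every simulated answer is a true answer, so by induction the simulation agrees with the real run. The output has level below $M'$, so its last hidden coordinate is small and Lemma B.4 applies. Averaging over $U$ finishes the proof. ∎

If all queries of round $t$ are fixed at its start, then in the identical-client instance they can all be given level $t$. The condition becomes $T<M'$. With the scaling below, this gives Remark 4.8.

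### B.6 Proof of Theorem 4.5

Let $\eta=G/C_2$ for a large absolute constant $C_2\ge6C_1$. Replace each unit-scale local loss $f$ by $x\mapsto4\delta\eta\,f(x/(4\delta))$. The new losses are $G$-Lipschitz. Radii are multiplied by $4\delta$, and gradients by $\eta$. Choose

$$\theta=\frac{16C_1\varepsilon}\eta,\qquad P=\Big\lfloor\min\Big\{\frac\Delta{40\delta\eta h},\ \theta^{-2}\Big\}\Big\rfloor.$$

Since $h\lesssim1$ and $\Delta\ge G\delta$, a large $C_2$ makes the first entry of the minimum at least $1$. A small $c$ then gives $\theta\le\frac12$, so $P\ge1$. The initial gap is at most $40\delta\eta hP\le\Delta$. Lemma B.5 yields an expected error of at least $\eta\theta/(8C_1)=2\varepsilon$.

Since $h\ge\theta$ and $\Delta\le G^2\delta/\varepsilon$, the first entry of the minimum is $O(\theta^{-2})$. Therefore $P\gtrsim\Delta/(\delta Gh)$, and Lemma B.2 gives

$$M'\ge PM\gtrsim\frac\Delta{\delta G}\cdot\frac\nu\theta\gtrsim\frac\Delta{\delta\varepsilon}\,\nu.$$

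For the two-group instance, take $r=\max\{\rho/\delta,\theta^3\}$. Its rescaled consistency radius is $r\delta\ge\rho$, and decreasing that radius only increases the error. Here $\nu\gtrsim G^2/(\varepsilon^2K_\rho)$, so

$$T^*\ge\frac{M'}6\gtrsim\frac{\Delta G^2}{\delta\varepsilon^3K_\rho}.$$

For the identical-client instance, take $r=\theta^3$. Its rescaled consistency radius is $\delta\ge\rho$, and $\nu=\theta^{-2}$. So

$$T^*\ge\frac{M'}K\gtrsim\frac{\Delta G^2}{\delta\varepsilon^3K}.$$

The larger of these two bounds is the claim. ∎
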